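\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{hyp}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\CC}{\mathrm{CC}}
\newcommand{\UC}{\mathrm{UC}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{How Unreliable Can Inference Be Conditional on Not Rejecting a Pre-test?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Chaisemartin and D'Haultf\oe{}uille showed that in a correctly specified model, passing a symmetric convex pre-test cannot make the usual confidence region under-cover. What can be guaranteed if neither correct specification nor symmetry is assumed? For Wald regions of any dimension, we find the exact worst-case conditional coverage over all convex pre-tests, under every local alternative. It is an explicit function of the estimator's bias, the probability of passing, and a canonical correlation. The least favorable pre-test is always a one-sided $t$-test. The proof rests on a Gaussian inequality: among convex events of given probability, a half-space has the smallest overlap with a given ellipsoid, wherever that ellipsoid is centered.
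\end{abstract}

\section{Introduction}

Many published confidence intervals have survived a screening step, such as a test of pre-trends, of covariate balance, or of overidentifying restrictions. Their relevant coverage rate is therefore conditional on passing that test. The main theorem of \cite{dcdh}, hereafter dCDH, shows that this conditional coverage (CC) is at least the nominal coverage (NC). It assumes that the model is correctly specified, and that the acceptance region of the pre-test is convex and symmetric.

\medskip
Researchers run pre-tests because they doubt the first assumption. When it fails, dCDH obtain guarantees in an unspecified neighborhood of the null, or under a restriction linking the biases to the correlation between the estimator and the pre-test. They also give examples where CC is far below both NC and the unconditional coverage (UC). This leaves open how low CC can be. We answer that question for the usual confidence intervals and Wald regions, and we do so without assuming symmetry.

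\medskip
To describe the answer, consider a scalar parameter. Let $b$ be the absolute asymptotic bias of the estimator, measured in standard errors. Let $\pi$ be the probability of passing the pre-test, and $z:=\Phi^{-1}(\pi)$, where $\Phi$ is the standard normal distribution function. Let $r$ be the largest correlation between the estimator and a linear combination of the statistics entering the pre-test. The interval is the estimate plus or minus $c$ standard errors.

\subsubsection*{A sharp bound}

We show that for every pre-test with a convex acceptance region,
\begin{equation}\label{eq:intro}
\CC\ \ge\ P\left(|N_1+b|\le c\ \Big|\ t^*N_1+\sqrt{1-t^{*2}}\,N_0\ge -z\right),
\end{equation}
where $N_0,N_1$ are independent standard normals and
\begin{equation}\label{eq:tstar}
t^*:=\begin{cases}\min(r,\,b/z)&\text{if }\pi>1/2,\\ r&\text{if }\pi\le 1/2.\end{cases}
\end{equation}
A one-sided $t$-test attains the bound for every $(b,\pi,r)$. Nothing else about the pre-test enters \eqref{eq:intro}, and it may involve infinitely many restrictions. The bound extends, with the same $t^*$, to Wald regions of any dimension.

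\subsubsection*{Implications}

When $b=0$ and $\pi\ge 1/2$, the bound equals NC, in line with dCDH. Its main use is to quantify what happens away from that case. If $\pi>1/2$, a small bias costs only order $b^2$ in conditional coverage. To leading order, pre-testing multiplies the coverage loss by at most $1.07$ when $\pi=0.95$, and by at most $1.42$ when $\pi=0.8$. The worst-case loss is of order $b$ if $\pi=1/2$, and it does not vanish with $b$ if $\pi<1/2$. The bound also gives the smallest critical value that restores conditional validity under given limits on $(b,\pi,r)$. Finally, when the pre-test is an $F$-test, we obtain a sharp bound for all convex confidence regions.

\subsubsection*{Related literature and outline of the paper}

\cite{roth} documents the distortions that pre-trend tests can create when trends are not parallel. \cite{lee} and \cite{mh} construct intervals that account for a specific selection rule. Like dCDH, we study the unadjusted region, and our bound holds for all convex rules at once.

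\medskip
The theorem of dCDH follows from the Gaussian correlation inequality of \cite{royen}. That inequality has since been extended by \cite{nt} to convex sets with a common Gaussian barycenter, and \cite{courtade} gives entropic and tilted versions under a centering condition. \cite{cordero} and \cite{limluo} treat a centered ball and certain non-symmetric convex sets in the same space. \cite{fogarty} extends Anderson's theorem to convex sets with probability at least $1/2$. These correlation inequalities give conditions under which two events are positively correlated. Under misspecification, covering and passing can be negatively correlated, and we determine by how much. In that respect, our inequality is closer to that of \cite{borell85}, where half-spaces are also extremal. There, both sets vary, whereas here one of them is a fixed ellipsoid.

\medskip
Our proof borrows three ideas. \cite{sw} use the inequality of \cite{ehrhard} to reduce a correlation problem between a convex set and a strip to a problem about half-planes. A reduction of that kind handles a scalar parameter, but it is one-dimensional. \cite{harge} treats a centered ellipsoid and a symmetric convex set with an Ornstein--Uhlenbeck semigroup adapted to the ellipsoid. \cite{bbj} and \cite{ag}, among others, prove Gaussian inequalities by perturbing a minimizer. Our main step is to run the Ornstein--Uhlenbeck perturbation parallel to a supporting hyperplane of the minimizer, selected by the center of the ellipsoid. This removes the need for any symmetry or centering.

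\medskip
Section \ref{sec:wald} gives the results for Wald regions. Section \ref{sec:other} states the underlying Gaussian inequality and applies it to other regions. Section \ref{sec:conclu} concludes. All proofs are in the appendix.

\section{Results for Wald regions}\label{sec:wald}

\subsection{Set-up and examples}

The target is $\beta_{0n}\in\R^p$, estimated by $\widehat\beta$. The pre-tests use a statistic $\widehat\theta\in\R^q$. The distribution of the data may depend on $n$. Given positive definite normalizing matrices $\widehat\Sigma_\beta$ and $\widehat\Sigma_\theta$, let
$$Z_{1n}:=\widehat\Sigma_\beta^{-1/2}(\widehat\beta-\beta_{0n}),\qquad Z_{2n}:=\widehat\Sigma_\theta^{-1/2}\widehat\theta.$$

\begin{hyp}\label{hyp:main}~
\begin{enumerate}
\item $(Z_{1n},Z_{2n})$ converges in distribution to
$$(Z_1,Z_2)\sim\mathcal N\left(\begin{pmatrix}\mu_1\\ \mu_2\end{pmatrix},\begin{pmatrix}I_p&\Sigma_{12}\\ \Sigma_{12}'&\Sigma_{22}\end{pmatrix}\right),$$
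with $\Sigma_{22}$ positive definite.
\item Results are reported on the event $A_n:=\{T_{j,n}\le k_{j,n},\ j=1,\dots,J\}$. Here $T_{j,n}=T_j(Z_{2n})+o_P(1)$ for a convex function $T_j:\R^q\to\R$, and $k_{j,n}$ converges in probability to a constant $k_j$. Some $y\in\R^q$ satisfies $T_j(y)<k_j$ for all $j$.
\end{enumerate}
\end{hyp}

The main theorem of dCDH assumes in addition that $\mu_1=0$, $\mu_2=0$, and that each $T_j$ is even. We summarize the limit distribution by
$$b:=\|\mu_1\|,\qquad \pi:=P\big(T_j(Z_2)\le k_j\ \text{for all }j\big),\qquad r:=\|\Sigma_{12}\Sigma_{22}^{-1/2}\|_{\rm op}.$$
Thus $r\in[0,1]$ is the largest canonical correlation between $Z_1$ and $Z_2$. Assumption \ref{hyp:main} implies $\pi>0$. We suppose throughout that $\pi<1$, since otherwise conditioning has no asymptotic effect. For a convex set $C\subset\R^p$, let
$$\CC(C):=\lim_{n\to\infty}P(Z_{1n}\in C\mid A_n),\qquad \UC(C):=\lim_{n\to\infty}P(Z_{1n}\in C).$$
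We show in the appendix that these limits exist. The Wald region with critical value $c^2$ covers $\beta_{0n}$ when $Z_{1n}\in B_c:=\{x:\|x\|\le c\}$.

\paragraph{Example: difference-in-differences.} Let $\widehat\beta$ collect the event-study estimates and $\widehat\theta$ the pre-trend estimates. dCDH verify Point 1 under violations of parallel trends of order $n^{-1/2}$. Then $\mu_1$ and $\mu_2$ are the standardized violations after and before treatment. We impose no relation between them. Point 2 covers $F$-tests, sup-$t$ tests, one-sided tests, and any combination of these.

\paragraph{Example: moment inequalities.} Suppose that $\widehat\theta$ is a vector of sample moments whose expectations should be nonpositive, and are of order $n^{-1/2}$. The statistics $T_1(y)=\max_\ell y_\ell$ and $T_1(y)=\sum_\ell\max(y_\ell,0)^2$ are convex but not even. They satisfy Point 2 whenever $k_1>0$. The results of dCDH cover such tests only if $q=1$.

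\subsection{Main results}

\subsubsection{The least favorable pre-test}

Let $N\sim\mathcal N(0,I_p)$ and $N_0\sim\mathcal N(0,1)$ be independent, and let $e_1$ be the first canonical vector. With $z=\Phi^{-1}(\pi)$ and $t^*$ as in \eqref{eq:tstar}, define
\begin{equation}\label{eq:L}
L_p(c;b,\pi,r):=P\left(\|N+be_1\|\le c\ \Big|\ t^*N_1+\sqrt{1-t^{*2}}\,N_0\ge -z\right).
\end{equation}

\begin{thm}\label{thm:main}~
\begin{enumerate}
\item If Assumption \ref{hyp:main} holds, then for every $c>0$,
\begin{equation}\label{eq:main}
\CC(B_c)\ \ge\ L_p(c;b,\pi,r).
\end{equation}
\item For every $p\ge1$, $b\ge0$, $\pi\in(0,1)$ and $r\in[0,1]$, there is a design satisfying Assumption \ref{hyp:main} with these values, $J=1$ and $T_1$ linear, for which \eqref{eq:main} is an equality for all $c>0$.
\end{enumerate}
\end{thm}

Since $t^*$ does not depend on $c$, Theorem \ref{thm:main} identifies the stochastically largest conditional distribution of the Wald statistic.

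\medskip
The proof can be outlined as follows. By Ehrhard's inequality, the passing event can be replaced by $\{N_0\le\psi(Z_1)\}$ for a concave function $\psi$. Suppose that $\psi$ is finite, and let $a$ be its slope at the center of $B_c$. Given $N_0-a'Z_1$, the values of $Z_1$ that pass form a convex set which, when it is not empty, contains that center. Adding a little noise to the pre-test, in a way that preserves $N_0-a'Z_1$ and $\pi$, then moves passing probability away from the center. This lowers coverage unless $\psi$ is affine, so the worst pre-test is linear. Among linear pre-tests, $b-tz$ is the mean of $N_1+b$ when a statistic with correlation $t$ equals its critical value. Raising $t$ lowers coverage as long as this mean is positive, which gives \eqref{eq:tstar}.

\paragraph{Example: difference-in-differences (continued).} dCDH consider $p=q=1$, a two-sided 5\% pre-test, and $\mu_1=-\mu_2=1.96$. They find that a 95\% interval has a CC of 33\% if $\Sigma_{12}=0.5$, and of 14.4\% if $\Sigma_{12}=0.9$. There $b=c$ and $\pi\approx1/2$, so \eqref{eq:L} is approximately $P(N_1\le0\mid rN_1+\sqrt{1-r^2}N_0\ge0)$. This equals $1/3$ and $0.144$, respectively. Up to rounding, their two examples are thus the worst possible among all convex pre-tests with the same $(b,\pi,r)$, whatever the number of pre-treatment periods.

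\subsubsection{The effect of a small bias}

Let $\phi$ be the standard normal density, and choose $c$ such that $P(\|N\|\le c)=1-\alpha\in(0,1)$. The coverage loss without pre-testing and the worst loss with pre-testing are
$$\Delta_0(b):=1-\alpha-P(\|N+be_1\|\le c),\qquad \Delta(b):=1-\alpha-L_p(c;b,\pi,r).$$

\begin{cor}\label{cor:small}
Fix $r\in(0,1]$ and $\pi\in(0,1)$, and let $b\downarrow0$. Then $\Delta_0(b)$ is of exact order $b^2$, and:
\begin{enumerate}
\item If $\pi>1/2$, then $\Delta(0)=0$ and $\Delta(b)/\Delta_0(b)\to1+\phi(z)/(\pi z)$.
\item If $\pi=1/2$, then $\Delta(0)=0$ and $\Delta(b)$ is of exact order $b$.
\item If $\pi<1/2$, then $\Delta(b)\to\Delta(0)>0$.
\end{enumerate}
\end{cor}

The limit in Point 1 does not depend on $p$, $\alpha$ or $r$. The extra loss can remain small at moderate biases. With $p=1$, $\alpha=0.05$ and $b=0.5$, UC is 92.1\%. Even with $r=1$, the bound is 91.9\% if $\pi=0.95$ and 90.9\% if $\pi=0.8$. Point 3 shows that a pre-test that usually rejects can cause under-coverage even if the estimator is unbiased.

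\subsubsection{Critical values that restore validity}

Suppose one is willing to assume that $b\le\bar b$, $\pi\ge\underline\pi$ and $r\le\bar r$, with $\underline\pi\in(0,1)$. Let $\bar c$ be the smallest $c$ such that $L_p(c;\bar b,\underline\pi,\bar r)\ge1-\alpha$.

\begin{cor}\label{cor:cv}
$L_p$ is nonincreasing in $b$ and $r$, and nondecreasing in $\pi$. Hence, $\CC(B_{\bar c})\ge1-\alpha$ in every design satisfying Assumption \ref{hyp:main} and the three limits above. No smaller constant has this property.
\end{cor}

This is a conditional counterpart of the bias-aware critical values used, for instance, by \cite{ak}. Computing $\bar c$ does not require knowing which convex pre-tests were run.

\subsection{Infinite-dimensional pre-tests}

Kolmogorov--Smirnov tests, including their one-sided versions, depend on an entire empirical process. The next assumption accommodates them.

\begin{hyp}\label{hyp:inf}
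$Z_{2n}$ takes values in a Banach space $\mathbb B$, and $(Z_{1n},Z_{2n})$ converges weakly to a tight Gaussian element $(Z_1,Z_2)$ with $Z_1\sim\mathcal N(\mu_1,I_p)$. The random variables $T_{j,n}$ and $k_{j,n}$ are as in Assumption \ref{hyp:main}, with $T_j:\mathbb B\to\R$ convex and continuous. Moreover, $P(T_j(Z_2)<k_j\text{ for all }j)>0$.
\end{hyp}

We now let $r$ be the smallest number such that $\|\Cov(Z_1,\ell(Z_2))\|\le rV(\ell(Z_2))^{1/2}$ for all continuous linear functionals $\ell$. This agrees with the previous definition if $\mathbb B=\R^q$.

\begin{thm}\label{thm:inf}
If Assumption \ref{hyp:inf} holds, then \eqref{eq:main} holds for every $c>0$.
\end{thm}

\section{Results for other confidence regions}\label{sec:other}

\subsection{A Gaussian inequality}

We call ellipsoid any set $\{x\in\R^p:(x-x_0)'W(x-x_0)\le c^2\}$ with $W$ positive semidefinite and $c>0$. The center $x_0$ is arbitrary.

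\begin{thm}\label{thm:gauss}
Let $(X,Y)$ be a Gaussian vector in $\R^p\times\R^q$ with $X\sim\mathcal N(0,I_p)$, and let $N_0\sim\mathcal N(0,1)$ be independent of $X$. Let $K\subset\R^q$ be closed and convex, with $\pi:=P(Y\in K)\in(0,1)$.
\begin{enumerate}
\item For every ellipsoid $\mathcal E$,
\begin{equation}\label{eq:gauss}
P(X\in\mathcal E,\,Y\in K)\ \ge\ \min_{\|\rho\|\le1}P\left(X\in\mathcal E,\ \rho'X+\sqrt{1-\|\rho\|^2}\,N_0\le\Phi^{-1}(\pi)\right).
\end{equation}
\item Suppose that $\mathcal E$ is a ball, and that for some $r\in[0,1]$, $\|\Cov(X,u'Y)\|\le rV(u'Y)^{1/2}$ for all $u\in\R^q$. Then the minimum can be restricted to $\|\rho\|\le r$.
\end{enumerate}
\end{thm}

The vector $Y$ may have any mean and a singular variance. Each half-space event on the right of \eqref{eq:gauss} is itself of the form $\{Y\in K\}$, so both points are sharp for every $\mathcal E$ and $\pi$.

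\subsection{Ellipsoidal regions and $F$-pre-tests}

Theorem \ref{thm:gauss} can be applied with either the confidence region or the acceptance region in the role of the ellipsoid.

\begin{prop}\label{prop:other}
Suppose that Assumption \ref{hyp:main} holds.
\begin{enumerate}
\item If $C$ is an ellipsoid and $N_0\sim\mathcal N(0,1)$ is independent of $Z_1$, then
$$\CC(C)\ge\min_{\|\rho\|\le1}P\left(Z_1\in C\ \Big|\ \rho'(Z_1-\mu_1)+\sqrt{1-\|\rho\|^2}\,N_0\le z\right).$$
\item If $J=1$ and $T_1(y)=y'\Sigma_{22}^{-1}y$, then for every convex set $C$ with $\UC(C)\in(0,1)$,
$$\CC(C)\ge\frac{\UC(C)}{\pi}\,L_q\left(\sqrt{k_1};\ \|\Sigma_{22}^{-1/2}\mu_2\|,\ \UC(C),\ r\right).$$
\end{enumerate}
\end{prop}

Point 1 covers quadratic statistics with any weighting matrix. Point 2 covers one-sided and two-sided sup-$t$ bands after an $F$-test, under any local alternative. Its bound cannot be improved as a function of its arguments. It is attained by a half-space $C$, using the design in Point 2 of Theorem \ref{thm:main} with the roles of $Z_1$ and $Z_2$ exchanged.

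\section{Concluding remarks}\label{sec:conclu}

For Wald regions, the worst-case effect of a convex pre-test depends on three numbers, and it is that of a single one-sided $t$-test. Pre-tests that are usually passed add little to the under-coverage caused by a small bias. Pre-tests that usually reject can distort inference even without any bias.

\medskip
Our bounds require either the confidence region or the acceptance region to be an ellipsoid. This always holds for two-sided intervals. It fails for a sup-$t$ band reported after a sup-$t$ pre-test, a case that dCDH cover under the null. We do not know whether Theorem \ref{thm:gauss} holds with an arbitrary convex set in place of $\mathcal E$. Also, a worst-case bound can be improved with more information. For example, if $\mu_1=\mu_2=0$ and the pre-tests are symmetric, dCDH obtain $\CC\ge\mathrm{NC}$ even when $\pi<1/2$. Finally, searching over specifications generally leads to non-convex reporting events, to which our results do not apply.

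\appendix

\section{Proofs}

We write $\gamma$ for the standard Gaussian measure, and for its density, in any dimension. Besides elementary convex analysis, we use two classical facts. The first is the inequality of \cite{ehrhard}: for convex sets $A,B$ of positive measure and $\lambda\in(0,1)$,
\begin{equation}\label{eq:ehr}
\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(B)).
\end{equation}
The second is the Neyman--Pearson lemma for a Gaussian shift: for any Borel set $A$ and vector $w$,
\begin{equation}\label{eq:shift}
\Phi^{-1}(\gamma(A+w))\ge\Phi^{-1}(\gamma(A))-\|w\|.
\end{equation}
We start with Theorem \ref{thm:gauss}, on which the other results rest.

\subsection{Two lemmas}

Points of $\R^{p+1}$ are written $u=(x,s)$, and $U:=(X,N_0)$. For $r<1$, let
$$M:=\frac{r}{\sqrt{1-r^2}},\qquad \mathcal R_r:=\{(v,s):s\le-M\|v\|\}.$$
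Let also $\mathcal R_1:=\{0\}\times(-\infty,0]$. We denote by $\mathcal S_r$ the family of closed convex sets $S\subset\R^{p+1}$ such that $\gamma(S)=\pi$ and $S+\mathcal R_r\subset S$.

\begin{lem}\label{lem:reduce}
Let $(X,Y)$ and $K$ be as in Theorem \ref{thm:gauss}, and $r\in[0,1]$. Let $\mathcal R$ be a closed convex cone with $K+\mathcal R\subset K$. Suppose that
\begin{equation}\label{eq:corr}
\|\Cov(X,h'Y)\|\le rV(h'Y)^{1/2}
\end{equation}
for all $h$ in the polar cone $\mathcal R^\circ:=\{h:h'w\le0\ \forall w\in\mathcal R\}$. Then there is $S\in\mathcal S_r$ such that $P(Y\in K\mid X)=P(U\in S\mid X)$ almost surely.
\end{lem}

The hypothesis always holds with $r=1$ and $\mathcal R=\{0\}$.

\paragraph{Proof.} We may assume that $Y=\mu+B_1X+B_2\xi$, with $\xi$ standard normal and independent of $X$. Let $D_x:=\{w:\mu+B_1x+B_2w\in K\}$, so that $P(Y\in K\mid X)=\gamma(D_X)$. The sets $D_x$ are convex and satisfy $\lambda D_x+(1-\lambda)D_{\tilde x}\subset D_{\lambda x+(1-\lambda)\tilde x}$. By \eqref{eq:ehr}, the set $\{(x,s):s\le\Phi^{-1}(\gamma(D_x))\}$ is convex. Let $S$ be its closure, which differs from it by a null set. Then $P(U\in S\mid X)=\gamma(D_X)$ almost surely, and $S\in\mathcal S_1$.

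Now let $r<1$ and $v\in\R^p$. We claim that $B_1v+B_2w\in\mathcal R$ for some $w$ with $\|w\|\le M\|v\|$. Otherwise, the compact convex set $\{B_1v+B_2w:\|w\|\le M\|v\|\}$ can be strictly separated from $\mathcal R$. This gives $h\in\mathcal R^\circ$ such that $h'B_1v>M\|v\|\,\|B_2'h\|$. But \eqref{eq:corr} reads $\|B_1'h\|^2\le r^2(\|B_1'h\|^2+\|B_2'h\|^2)$, that is, $\|B_1'h\|\le M\|B_2'h\|$. This is a contradiction.

With such a $w$, we have $D_x+w\subset D_{x+v}$ for all $x$. By \eqref{eq:shift}, $\Phi^{-1}(\gamma(D_{x+v}))\ge\Phi^{-1}(\gamma(D_x))-M\|v\|$. Hence $S+\mathcal R_r\subset S$. \hfill$\square$

\medskip
For a positive semidefinite matrix $\Theta$ of size $p+1$ and small $\eps\ge0$, let
$$U_\eps:=(I-\eps\Theta)U+(2\eps\Theta-\eps^2\Theta^2)^{1/2}\widetilde U,$$
where $\widetilde U$ is an independent copy of $U$. Then $U_\eps$ is standard normal and $\Cov(U,U_\eps)=I-\eps\Theta$.

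\begin{lem}\label{lem:deriv}
Let $S\in\mathcal S_1$. Let $\mathcal H$ be the surface measure on $\partial S$ and $n$ the outer unit normal, defined $\mathcal H$-almost everywhere. If $G:\R^{p+1}\to\R$ is smooth, with bounded derivatives of orders $0$ to $3$, then
$$\frac{d}{d\eps}E\big[G(U)\ind{U_\eps\in S}\big]\Big|_{\eps=0^+}=\int_{\partial S}n'\Theta\nabla G\;\gamma\,d\mathcal H.$$
\end{lem}

\paragraph{Proof.} Because $\Cov(U,U_\eps)$ is symmetric, $(U,U_\eps)$ is exchangeable. The expectation therefore equals $E[G(U_\eps)\ind{U\in S}]$. By Taylor's formula,
$$E[G(U_\eps)\mid U=u]=G(u)+\eps\big[\mathrm{tr}(\Theta\nabla^2G(u))-u'\Theta\nabla G(u)\big]+O\big(\eps^{3/2}(1+\|u\|^3)\big).$$
The term in square brackets, multiplied by $\gamma(u)$, is the divergence of $\gamma\,\Theta\nabla G$. We apply the divergence theorem to the convex body $S\cap\{\|u\|\le m\}$ and let $m\to\infty$. Its surface area is $O(m^p)$, so the boundary integral converges absolutely and the contribution of the sphere vanishes. \hfill$\square$

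\subsection{Proof of Theorem \ref{thm:gauss}}

We treat both points together. Either $r=1$ and $W$ is arbitrary, or $r<1$ and $W=I_p$. Until Step 5, we assume that $W$ is positive definite. We write $y:=x-x_0$, fix $m>0$, and let
$$g(x):=\frac{1}{1+\exp\{m(y'Wy-c^2)\}},\qquad \mathcal I(S):=E[g(X)\ind{U\in S}].$$
The function $g$ has bounded derivatives of all orders, and $\nabla g(x)=-\kappa(x)Wy$ with $\kappa>0$. Steps 1 to 4 show that $\mathcal I$ is minimized over $\mathcal S_r$ by a half-space.

\paragraph{Step 1: a minimizer exists.} The family $\mathcal S_r$ contains $\{s\le\Phi^{-1}(\pi)\}$. Let $(S_j)$ be a minimizing sequence. All the $S_j$ meet a fixed ball, since they have measure $\pi$. By the Arzel\`a--Ascoli theorem, the convex $1$-Lipschitz functions $\mathrm{dist}(\cdot,S_j)$ converge locally uniformly along a subsequence. Let $S$ be the zero set of the limit. It is closed and convex. It satisfies $S+\mathcal R_r\subset S$, because $\mathrm{dist}(u+w,S_j)\le\mathrm{dist}(u,S_j)$ for $w\in\mathcal R_r$.

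A point outside $S$ is eventually outside $S_j$. Suppose next that the closed ball of radius $\delta$ around $u$ lies in $S$. Whenever $u\notin S_j$, separating $u$ from $S_j$ gives a point of that ball at distance at least $\delta$ from $S_j$. This can happen only finitely often. Hence the indicators of $S_j$ converge to that of $S$ outside the null set $\partial S$. By dominated convergence, $S\in\mathcal S_r$ and $S$ minimizes $\mathcal I$.

\medskip
We fix this minimizer. Let $D$ be its projection on $\R^p$, and $\psi(x):=\sup\{s:(x,s)\in S\}$ for $x\in D$. Both $S$ and $D$ have nonempty interior. If $\psi(x)=+\infty$ for some $x$, then $S$ contains a vertical line, so $S=D\times\R$ with $D$ closed. Otherwise, $\psi$ is finite and concave on $D$, and $S$ is its hypograph. If $r<1$, the inclusion $S+\mathcal R_r\subset S$ and $\pi<1$ imply that $D=\R^p$ and that $\psi$ is finite and $M$-Lipschitz.

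\paragraph{Step 2: an optimality condition.} Call $\Theta$ admissible if, for all small $\eps$, Lemma \ref{lem:reduce} applies with $Y=U_\eps$, $K=S$ and the given $r$. Every positive semidefinite $\Theta$ is admissible if $r=1$. For an admissible $\Theta$, $E[g(X)\ind{U_\eps\in S}]$ is the value of $\mathcal I$ at some element of $\mathcal S_r$, so it is at least $\mathcal I(S)$. Let $d\nu:=\kappa\gamma\,d\mathcal H$ on $\partial S$. Lemma \ref{lem:deriv} with $G(x,s)=g(x)$ gives
\begin{equation}\label{eq:opt}
F(\Theta):=\int_{\partial S}n'\Theta\binom{Wy}{0}\,d\nu\le0.
\end{equation}
Let $\Pi_\Theta(u):=u-\Theta\binom{Wy}{0}$. For an admissible $\Theta$, we deduce that
\begin{equation}\label{eq:rigid}
\Pi_\Theta(\partial S)\subset S\quad\Longrightarrow\quad F(\Theta)=0\ \text{ and }\ \Pi_\Theta(\partial S)\subset\partial S.
\end{equation}
Indeed, the integrand in \eqref{eq:opt} is $n(u)'(u-\Pi_\Theta(u))$. By convexity, it is nonnegative if $\Pi_\Theta(u)\in S$, and positive if $\Pi_\Theta(u)\in\mathrm{int}\,S$. The set of $u\in\partial S$ with the latter property is relatively open, so it has positive $\nu$-measure unless it is empty.

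We will use the matrices
$$\Theta_a:=\binom{I_p}{a'}W^{-1}\begin{pmatrix}I_p&a\end{pmatrix},\quad a\in\R^p,\qquad\text{for which}\qquad\Pi_{\Theta_a}(x,s)=(x_0,\,s-a'y).$$
If $r<1$ and $\|a\|\le M$, then $\Theta_a$ is admissible. To see this, take $\mathcal R=\mathcal R_r$ in Lemma \ref{lem:reduce}. Its polar cone consists of the nonnegative multiples of the vectors $h=(-w,1)$ with $\|w\|\le M$. Since $W=I_p$, we have $\Cov(X,h'U_\eps)=-(1-\eps)w-\eps a$. Thus,
$$\frac{\|\Cov(X,h'U_\eps)\|}{V(h'U_\eps)^{1/2}}\le\frac{(1-\eps)\|w\|+\eps M}{\sqrt{1+\|w\|^2}}.$$
The derivative of the right-hand side with respect to $\|w\|$ has the sign of $1-\eps-\eps M\|w\|$, which is nonnegative if $\eps\le1/(1+M^2)$. The ratio is then at most $M/\sqrt{1+M^2}=r$, as required.

\paragraph{Step 3: if $\psi$ is finite on $D$, then $S$ is a half-space.} We first show that $x_0\in\mathrm{int}\,D$. This is clear if $r<1$, so let $r=1$. Write $n=(n_x,n_s)$. By \eqref{eq:opt}, $\int(n_x'y+n_sa'y)\,d\nu\le0$ for all $a\in\R^p$. Hence $\int n_sy\,d\nu=0$. If $x_0\notin\mathrm{int}\,D$, there is $e\ne0$ such that $e'y\ge0$ on $D$. Also, $n_s\ge0$ because $S+\mathcal R_1\subset S$. Both inequalities are strict on the graph of $\psi$ over $\mathrm{int}\,D$, which has positive $\nu$-measure. Then $\int n_se'y\,d\nu>0$, a contradiction.

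Therefore, $\psi$ is continuous near $x_0$ and has a supergradient $a$ there, with $\|a\|\le M$ if $r<1$. This means that
$$S\subset H:=\{(x,s):s-a'y\le\psi(x_0)\}.$$
It follows that $\Pi_{\Theta_a}(S)\subset S$. By \eqref{eq:rigid}, $\Pi_{\Theta_a}(\partial S)\subset\partial S$. The only boundary point of $S$ above $x_0$ is $(x_0,\psi(x_0))$, so $\partial S\subset\partial H$. The connected set $\mathrm{int}\,H$ thus meets $S$ but not $\partial S$. Hence it is included in $S$, and $S=H$.

\paragraph{Step 4: if $S=D\times\R$, then $S$ is a half-space.} Here $r=1$, and we identify $n$ with the outer normal of $D$. If $x_0$ were in $\mathrm{int}\,D$, the choice $a=0$ would give $\Pi_{\Theta_a}(\partial S)\subset\mathrm{int}\,S$. Since $\partial S\neq\emptyset$, this contradicts \eqref{eq:rigid}. So $x_0\notin\mathrm{int}\,D$. We proceed in three parts.

\medskip
\emph{(a) If $v\neq0$ and $v'Wy\ge0$ on $D$, then $D+tv\subset D$ for all $t\ge0$.}

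We may take $\|v\|=1$. For $w\perp v$, the chord $\{t:w+tv\in D\}$ is either empty or an interval with endpoints $-\infty<t_-\le t_+\le+\infty$. The function $t\mapsto g(w+tv)$ is strictly decreasing on $[t_-,\infty)$, because $v'Wy>0$ for $t>t_-$. Replace each chord by the half-line $[\tilde t,\infty)$ with the same Gaussian measure, and note that $\tilde t\ge t_-$. By \eqref{eq:ehr} in dimension one, the resulting set is convex. It has measure $\pi$, so the product of its closure with $\R$ belongs to $\mathcal S_1$.

On each line, the mass removed lies to the left of the mass added. The integral of $g$ therefore weakly decreases, and it strictly decreases if $t_-<t_+<\infty$. By minimality, $t_+=\infty$ on almost every line that meets $\mathrm{int}\,D$. Thus the closed convex set $D$ contains a half-line with direction $v$, which proves (a). In particular, $n'v\le0$ on $\partial D$.

\medskip
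\emph{(b) Choice of $\Theta$.} If $x_0\notin D$, let $x^*$ minimize $y'Wy$ over $D$, and let $d:=x^*-x_0$ and $t_0:=1$. If $x_0\in\partial D$, choose $d\ne0$ such that $d'Wy\ge0$ on $D$, and let $t_0:=0$. In both cases,
$$x_0+t_0d\in D\qquad\text{and}\qquad\tau(x):=\frac{d'Wy}{d'Wd}\ge t_0\quad\text{for all }x\in D.$$
By (a), $x_0+td\in D$ for all $t\ge t_0$. Let $\Theta$ have upper-left block $W^{-1}-dd'/(d'Wd)$ and zeros elsewhere. This block equals $\sum_{i=1}^{p-1}v_iv_i'$ for any $W$-orthonormal basis $(v_i)$ of $\{v:d'Wv=0\}$, so $\Theta$ is positive semidefinite. For $(x,s)\in S$, we have $\Pi_\Theta(x,s)=(x_0+\tau(x)d,\,s)\in S$. By \eqref{eq:rigid},
\begin{equation}\label{eq:ray}
F(\Theta)=0,\qquad\text{and}\qquad x_0+\tau(x)d\in\partial D\quad\text{for all }x\in\partial D.
\end{equation}

\emph{(c) $x_0+td\in\mathrm{int}\,D$ for all $t>t_0$.}

Suppose that one of these points is in $\partial D$. A supporting hyperplane at that point contains the whole line $x_0+\R d$. Let $n_0$ be its outer normal and $v:=-W^{-1}n_0$. Then $v'Wd=0$ and $v'Wy\ge0$ on $D$. Consider the symmetric bilinear form
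$$Q(w_1,w_2):=\int_{\partial S}\big[(n'w_1)(w_2'Wy)+(n'w_2)(w_1'Wy)\big]\,d\nu.$$
By \eqref{eq:opt} applied to matrices of rank one, $Q$ is negative semidefinite. Choose the basis in (b) with $v_1$ proportional to $v$. Since $\sum_iQ(v_i,v_i)=2F(\Theta)=0$, we get $Q(v,v)=0$. By the Cauchy--Schwarz inequality, $Q(d,v)=0$.

On the other hand, (a) applies to both $d$ and $v$, so both terms in the integrand of $Q(d,v)$ are nonpositive. Consider the points of $\partial D$ lying on a line with direction $d$ that meets $\mathrm{int}\,D$. They form a relatively open subset of $\partial D$, which is nonempty because $\tau\ge t_0$ on $D$. At these points, $d$ points into $\mathrm{int}\,D$, so $n'd<0$. Also $v'Wy>0$ there, because $v'Wy$ is positive on $\mathrm{int}\,D$ and constant along $d$. Hence $Q(d,v)<0$. This contradiction proves (c).

\medskip
By (c) and \eqref{eq:ray}, $\tau=t_0$ on $\partial D$. The connectedness argument of Step 3 then gives $D=\{\tau\ge t_0\}$.

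\paragraph{Step 5: conclusion.} The half-spaces in $\mathcal S_r$ are the sets
$$H_\rho:=\left\{(x,s):\rho'x+\sqrt{1-\|\rho\|^2}\,s\le\Phi^{-1}(\pi)\right\},\qquad\|\rho\|\le r.$$
Lemma \ref{lem:reduce} with $\mathcal R=\{0\}$ and Steps 1 to 4 yield
$$E[g(X)\ind{Y\in K}]\ge\inf_{\|\rho\|\le r}E[g(X)\ind{U\in H_\rho}].$$
Both sides are $1$-Lipschitz in $g$ for the norm of $L^1(\gamma)$. As $m\to\infty$, $g$ converges in that norm to the indicator of $\mathcal E$. If $W$ is singular, we apply the result to $W+\delta I_p$ and let $\delta\downarrow0$, and the indicators again converge in $L^1(\gamma)$. Finally, the infimum is attained because $\rho\mapsto P(X\in\mathcal E,U\in H_\rho)$ is continuous. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}

\paragraph{Step 1: the limit problem.} Let $T:=\max_j(T_j-k_j)$ and $K:=\{T\le0\}$. The function $T$ is convex, continuous, and negative somewhere. So $K$ is closed and convex with nonempty interior, and $\{T=0\}=\partial K$ is Lebesgue-null. The pair $(Z_{1n},\max_j(T_{j,n}-k_{j,n}))$ converges in distribution to $(Z_1,T(Z_2))$. For any convex $C$, we have $P(Z_1\in\partial C)=P(T(Z_2)=0)=0$. By the portmanteau theorem,
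\begin{equation}\label{eq:limit}
\CC(C)=P(Z_1\in C\mid Z_2\in K),\qquad\UC(C)=P(Z_1\in C).
\end{equation}
We apply Point 2 of Theorem \ref{thm:gauss} with $X=Z_1-\mu_1$, $Y=Z_2$ and $x_0=-\mu_1$. This gives $\pi\,\CC(B_c)\ge\min_{\|\rho\|\le r}\Lambda(\rho)$, where
$$\Lambda(\rho):=\int\ind{\|x-x_0\|\le c}\,h_\rho(x)\,d\gamma(x),\qquad h_\rho(x):=P\big((x,N_0)\in H_\rho\big).$$
After a rotation, we may assume that $x_0=be_1$.

\paragraph{Step 2: the direction of $\rho$.} Let $\bar\rho:=\|\rho\|e_1$, and suppose that $w:=\bar\rho-\rho\ne0$. Let $O$ be the reflection across $w^\perp$. It exchanges $\rho$ and $\bar\rho$, so
$$\Lambda(\rho)-\Lambda(\bar\rho)=\int_{w'x>0}\big(h_\rho(x)-h_{\bar\rho}(x)\big)\big(\ind{\|x-x_0\|\le c}-\ind{\|Ox-x_0\|\le c}\big)\,d\gamma(x).$$
If $w'x>0$, then $\rho'x<\bar\rho'x$, so the first factor is nonnegative. So is the second, because $w'x_0\ge0$ implies $\|x-x_0\|\le\|Ox-x_0\|$. It therefore suffices to minimize $\lambda(t):=\Lambda(te_1)$ over $t\in[0,r]$.

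\paragraph{Step 3: the length of $\rho$.} Let $\sigma:=\sqrt{1-t^2}$ and, with $\chi^2_0:=0$,
$$f(v):=P(v^2+\chi^2_{p-1}\le c^2),\qquad G_t(v):=E[f(v+\sigma N_0)].$$
The function $f$ is a mixture of indicators of symmetric intervals. Hence $G_t$ is even and nonincreasing on $[0,\infty)$. For $t<1$, it is a mixture of the functions $\Phi((w-v)/\sigma)-\Phi((-w-v)/\sigma)$ with $w\in(0,c]$. It is then smooth in $(t,v)$, with $G_t'(v)<0$ for $v>0$ and $G_t''(0)<0$.

For $t<1$, we have $\lambda(t)=\int f(x-b)\Phi((z-tx)/\sigma)\phi(x)\,dx$. Moreover,
$$\frac{\partial}{\partial t}\,\frac{z-tx}{\sigma}=\frac{tz-x}{\sigma^3},\qquad\phi\Big(\frac{z-tx}{\sigma}\Big)\phi(x)=\phi(z)\,\phi\Big(\frac{x-tz}{\sigma}\Big).$$
Differentiating under the integral sign gives
\begin{equation}\label{eq:lambda}
\lambda'(t)=-\phi(z)\,G_t'(tz-b)=\phi(z)\,G_t'(b-tz).
\end{equation}
So $\lambda'(t)$ has the sign of $tz-b$. As $\lambda$ is continuous on $[0,1]$, its minimum over $[0,r]$ is attained at $t^*$. Changing the signs of $X$ and $N_0$ shows that $\lambda(t^*)=\pi L_p(c;b,\pi,r)$. Point 1 follows.

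\paragraph{Step 4: sharpness.} Let $\xi_1,\xi_2$ be standard normals, independent of each other and of $N$. Let $w:=(t^*/r,\sqrt{1-t^{*2}/r^2})'$, or $w:=(1,0)'$ if $r=0$. For any critical value $k_1$, let $T_1(y):=w'y$ and
$$Z_1:=N+be_1,\qquad Z_2:=(k_1-z)w-\big(rN_1+\sqrt{1-r^2}\,\xi_1,\ \xi_2\big)'.$$
This is the exact distribution of normalized sample means in a Gaussian location model with means of order $n^{-1/2}$. We have $\Sigma_{22}=I_2$ and $\|\Sigma_{12}\|_{\rm op}=r$. The variable $k_1-z-w'Z_2$ is standard normal, and its covariance with $N$ is $t^*e_1$. The pre-test is passed when this variable is at least $-z$. The passing probability is thus $\pi$, and the conditional coverage is \eqref{eq:L} for every $c$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:small}}

Let $\kappa_0:=-G_0''(0)>0$. Then $\Delta_0(b)=G_0(0)-G_0(b)\sim\kappa_0b^2/2$. Since $\lambda(0)=\pi G_0(b)$, Equation \eqref{eq:lambda} gives
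$$\Delta(b)-\Delta_0(b)=-\frac{\phi(z)}{\pi}\int_0^{t^*}G_t'(b-tz)\,dt.$$
If $z>0$, then $t^*=b/z$ for small $b$. Also, $G_t'(v)=-\kappa_0v(1+o(1))$ as $(t,v)\to(0,0)$. The right-hand side is therefore zero at $b=0$ and equivalent to $\phi(z)\kappa_0b^2/(2\pi z)$. Point 1 follows.

If $z\le0$, then $t^*=r$ does not depend on $b$. The total variation distance between $\mathcal N(0,1)$ and $\mathcal N(b,1)$ is $O(b)$, and the sets $B_c$ and $B_c-be_1$ differ by a set of Gaussian measure $O(b)$. In particular, $\Delta(b)=\Delta(0)+O(b)$. If $z=0$, the integral vanishes at $b=0$. Its integrand is nonpositive, and restricting it to $t\le\min(r,1/2)$ shows that $\liminf\Delta(b)/b>0$. If $z<0$ and $b=0$, the integrand is negative on $(0,r)$, so $\Delta(0)>0$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:cv}}

Conditioning on $R:=tX_1+\sigma N_0$, which is standard normal, gives
$$L_p(c;b,\pi,r)=\min_{t\in[0,r]}E[G_t(b-tR)\mid R\le z].$$
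This is nonincreasing in $r$. Fix $t$ at the minimizer $t^*$ associated with $(b,\pi,r)$. On $\{R\le z\}$, we have $b-t^*R\ge b-t^*z\ge0$, and $G_{t^*}$ is nonincreasing on $[0,\infty)$. So the conditional expectation weakly decreases if we raise $b$ or lower $z$. Minimizing again over $t$ can only lower it further. This proves the monotonicity. The other two claims follow from Points 1 and 2 of Theorem \ref{thm:main}. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:inf}}

Define $T$ and $K$ as in the proof of Theorem \ref{thm:main}. Tight Gaussian measures are log-concave \citep{borell74}, so $s\mapsto P(T(Z_2)\le s)$ is log-concave. It is nondecreasing and positive at some $s<0$, so it is continuous at $0$. Hence $P(T(Z_2)=0)=0$, and \eqref{eq:limit} follows from the continuous mapping and portmanteau theorems.

By tightness, $Z_2$ lies almost surely in a separable closed subspace of $\mathbb B$. In that subspace, $K$ is a countable intersection of closed half-spaces $\{\ell_i\le a_i\}$. Let $E_m:=\{\ell_i(Z_2)\le a_i,\ i\le m\}$ and $\pi_m:=P(E_m)$. Then $\pi_m\downarrow\pi$, so $\pi_m<1$ for large $m$. We apply Point 2 of Theorem \ref{thm:gauss} to $Y=(\ell_i(Z_2))_{i\le m}$. By Steps 2 and 3 of the proof of Theorem \ref{thm:main}, and by Corollary \ref{cor:cv},
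$$P(Z_1\in B_c\mid E_m)\ge L_p(c;b,\pi_m,r)\ge L_p(c;b,\pi,r).$$
Letting $m\to\infty$ gives the result. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:other}}

Point 1 follows from \eqref{eq:limit} and Point 1 of Theorem \ref{thm:gauss}, with $X=Z_1-\mu_1$, $Y=Z_2$ and $\mathcal E=C-\mu_1$.

For Point 2, let $X=\Sigma_{22}^{-1/2}(Z_2-\mu_2)$ and $Y=Z_1$. The pre-test is passed when $X$ lies in the ball with center $-\Sigma_{22}^{-1/2}\mu_2$ and radius $\sqrt{k_1}$. The closure of $C$ contains $Y$ with probability $\UC(C)$, and $\|\Cov(X,u'Y)\|\le r\|u\|=rV(u'Y)^{1/2}$. Point 2 of Theorem \ref{thm:gauss}, together with Steps 2 and 3 of the proof of Theorem \ref{thm:main}, gives
$$P(Z_1\in C,\,Z_2\in K)\ge\UC(C)\,L_q\left(\sqrt{k_1};\ \|\Sigma_{22}^{-1/2}\mu_2\|,\ \UC(C),\ r\right).$$
We conclude by dividing by $\pi$ and using \eqref{eq:limit}. \hfill$\square$

\end{document}
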